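# Uniformly Valid Inference in Flexible Nonseparable IV Models without a Reference Distribution Reduces to Scalar Rank Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

The instrumental variable multivariate quantile model replaces monotonicity in a scalar rank with cyclical monotonicity, and it requires the researcher to specify the distribution of the latent vector. This paper asks whether any shape restriction can make that specification unnecessary. We consider finitely many treatments and instrument values, a latent space of any dimension, and any class of structural functions that is flexible, meaning that it can carry each latent density approximately to each outcome density. When the latent distribution is unspecified, there is a scalar index of the outcomes with the following property. At every sample size, a confidence set for an average effect that is uniformly valid in the model remains valid if only the rank similarity of that index is assumed. Under one-sided noncompliance, we deduce a converse to the theorem of Chernozhukov and Hansen: the average effect on a bounded, continuously distributed outcome admits uniformly valid and consistent confidence sets if and only if the outcome is an almost everywhere continuous function of a rank-invariant scalar index. In the same design, with cyclically monotone functions and two or more outcomes supported on a cube, uniformly valid confidence sets cannot improve on the worst-case bounds for any single outcome. They can shrink to a point once the reference distribution is specified. The proof is based on Ramsey's theorem.

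**Keywords:** IVQR, multivariate quantiles, rank similarity, Ramsey's theorem, uniform inference

## 1 Introduction

In the instrumental variable quantile regression (IVQR) model of Chernozhukov and Hansen (2005), each potential outcome is an increasing function of a scalar unobservable. The distribution of this unobservable is a normalization, and the model supports inference that is valid in finite samples (Chernozhukov, Hansen and Jansson, 2009). Its weakness is the scalar rank. Kono (2024) observes that a household's holding of one asset depends on its tastes for several assets, so that rank similarity typically fails for each holding taken separately.

Kono (2024) therefore writes the vector of potential outcomes as $Y_d=q_d(U_d)$, with $U_d$ multidimensional and $q_d$ cyclically monotone. He also notes the cost. The distribution of $U_d$, called the reference distribution, is no longer a normalization and has to be chosen in advance. Economic theory rarely says what it should be.

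One might hope that this cost is peculiar to cyclical monotonicity. There are many notions of multivariate monotonicity, and triangular maps even identify treatment effects without a reference distribution. This paper studies all such restrictions at once. We let $q_d$ range over an arbitrary class $\mathcal Q$ of measurable functions on an arbitrary latent space. Our substantive assumption is that $\mathcal Q$ is flexible: it can transform any latent density into any outcome density, up to a small error. We do not assume that its members are smooth or invertible, or that the model is point identified.

The main result, Theorem 3.1, associates with every flexible class a scalar index $s(Y)$. Consider a population in which $s(Y)$ satisfies univariate rank similarity and the outcomes are otherwise unrestricted. If the latent distribution is unspecified, no statistic separates this population from those in the multivariate model with nearly the same average effects. Hence every confidence set that is uniformly valid in the multivariate model is also valid in the univariate model for $s(Y)$.

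We draw three consequences for experiments with one-sided noncompliance.

First, the average effect on a bounded, continuously distributed outcome admits uniformly valid and consistent confidence sets exactly when the outcome is an almost everywhere continuous function of a rank-invariant scalar index. Among flexible models without a reference distribution, a scalar rank is thus necessary.

Second, if the model allows constant treatment effects, such confidence sets exist for a bounded increasing transformation of one outcome only if that outcome is itself rank invariant. Modeling it jointly with other outcomes does not relax the univariate assumption.

Third, consider the cyclically monotone model with $p\ge2$ outcomes supported on a cube. Without a reference distribution, uniformly valid confidence sets cannot improve on the worst-case bounds of Manski (1990) for any single outcome. With one, they can shrink to the true effect.

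Validity here is uniform over the whole model, with no quantitative bounds on densities or derivatives. In the one-sided design, both the univariate model and the model with a known reference distribution meet this standard. Our results do not apply to procedures that rely on such bounds.

**Related literature.** Our starting point is Kono (2024), who combines IVQR with the vector quantiles of Carlier, Chernozhukov and Galichon (2016). De Lara and Ganassali (2025) and Braun, Daoud and Peña (2026) show that counterfactuals based on these quantiles depend on the reference distribution. Triangular counterfactuals do not; see also Dance and Bloem-Reddy (2024). Carlier, Galichon and Santambrogio (2010) obtain triangular maps as degenerate limits of optimal transport maps. Their result is the closest precedent for the appearance of a scalar order, but it concerns one particular class. We use the representation of IVQR through complier distributions due to Vuong and Xu (2017) and Wüthrich (2020).

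Impossibility results for uniform inference go back to Bahadur and Savage (1956). Later examples include Canay, Santos and Shaikh (2013) and Shah and Peters (2020). Our conclusion for triangular maps is close in spirit to the last of these. Replacing a population with a large finite sample from it is a standard device in this literature; see Barber (2020). Our use of Ramsey's theorem is inspired by Yao (1981), who colors sets of keys by the order in which a table stores them. The new steps are a version of that argument with control of densities, and the extraction of a single measurable index that works for all statistics and sample sizes.

**Organization:** Section 2 describes the models. Section 3 states the reduction to a scalar index. Section 4 derives its consequences under one-sided noncompliance, and Section 5 concludes. The Appendix contains preliminaries and all proofs.

## 2 Nonseparable IV models without a reference distribution

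### 2.1 Model

The treatment $D$ takes values in a finite set $\mathcal D\supset\{0,1\}$. The instrument $Z$ has a fixed distribution with finite support $\mathcal Z$. We suppress covariates.

Outcomes lie in a Borel set $\mathcal Y\subset\mathbb R^p$ equipped with an atomless probability measure $\lambda$. The latent variable lies in an arbitrary probability space $(\mathcal U,\mu_0)$. The measures $\lambda$ and $\mu_0$ serve only to fix the null sets. Two measures are *equivalent* if they have the same null sets, and $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$.

A *shape restriction* is a set $\mathcal Q$ of measurable maps from $\mathcal U$ to $\mathcal Y$.

**Assumption 2.1.**

- (A1) For every $q\in\mathcal Q$, the measure $q_\#\mu_0$ is equivalent to $\lambda$.
- (A2) For all probability measures $\mu\ll\mu_0$ and $\nu\ll\lambda$ and every $\tau>0$, there is $q\in\mathcal Q$ with $\|q_\#\mu-\nu\|\le\tau$.

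Condition (A1) is a full-support condition. Condition (A2) is flexibility. It suffices to check it for pairs $(\mu,\nu)$ in a dense set, such as the pairs with positive densities.

Selection is described by a finite set $\mathcal T$ of *types*. A type $t$ is a collection of choice probabilities $t(d\mid z)$. The choice of $\mathcal T$ can encode assumptions such as the absence of defiers. Given a joint law of $((Y_d)_{d},T)$, the data are generated by
$$
Z\perp\!\!\!\perp((Y_d)_d,T),\qquad \mathbb P(D=d\mid Z,T,(Y_{d'})_{d'})=T(d\mid Z),\qquad Y=Y_D .
$$
We observe $n$ independent copies of $(Y,D,Z)$.

**Definition 2.1.** A *structure* consists of functions $q_d\in\mathcal Q$, $d\in\mathcal D$, and a law of $(U,T)$. Each type has positive probability, and the law of $U$ given each type is equivalent to $\mu_0$. Potential outcomes are $Y_d=q_d(U)$. The set of all structures is $\mathcal M(\mathcal Q)$.

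We use the same $U$ for all treatments. Allowing rank-similar variables $U_d$ would give the same set of laws for the pairs $(Y_d,T)$, and hence the same data and average effects.

An *index* is a Borel function $s:\mathcal Y\to\mathbb R$ such that $s_\#\lambda$ is atomless.

**Definition 2.2.** The *scalar model* $\mathcal S(s)$ is the set of laws of $((Y_d)_d,T)$ such that

1. the law of each $Y_d$ is absolutely continuous with respect to $\lambda$, and
2. the law of $(R_d,T)$ does not depend on $d$, where $R_d=F_d(s(Y_d))$ and $F_d$ is the distribution function of $s(Y_d)$.

The second condition is the rank similarity of Chernozhukov and Hansen (2005) for the single outcome $s(Y)$. The model depends on $s$ only through the way it orders almost every pair of points.

For a bounded Borel function $f:\mathcal Y\to\mathbb R^l$, the parameter of interest is
$$
\theta_f=\mathbb E[f(Y_1)-f(Y_0)].
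$$
This covers average effects on bounded outcomes and effects on the joint distribution function. A *confidence set* is a closed set $C_n\subset\mathbb R^l$ depending on the sample, such that $\{C_n\cap O\ne\emptyset\}$ is measurable for every open $O$.

### 2.2 Relevant Models

In these examples $\mu_0$ and $\lambda$ are equivalent to Lebesgue measure on $\mathcal U$ and $\mathcal Y$, and we retain only the maps that satisfy (A1).

**Univariate IVQR.** The sets $\mathcal U$ and $\mathcal Y$ are intervals, and $\mathcal Q$ consists of increasing functions.

**Cyclically monotone maps.** The sets $\mathcal U,\mathcal Y\subset\mathbb R^p$ are convex, and $\mathcal Q$ consists of gradients of convex functions. Flexibility follows from McCann (1995). Here $\mathcal M(\mathcal Q)$ is the model of Kono (2024) with the reference distribution left free.

**Triangular maps.** The $j$th component of $q$ depends only on $(u^1,\dots,u^j)$ and increases in $u^j$. Flexibility follows from the Knothe–Rosenblatt construction (Bogachev, Kolesnikov and Medvedev, 2005).

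**Space-filling curves.** Let $\psi:[0,1]\to[0,1]^p$ be the Hilbert curve, which is continuous, measure preserving, and one-to-one off a null set. The maps $\psi\circ h$ with $h$ increasing form a flexible class. This is univariate IVQR after the outcome vector has been recoded as a scalar.

## 3 Reduction to a scalar index

**Theorem 3.1.** *Under Assumption 2.1, there is an index $s$, depending only on $(\mathcal Q,\mu_0,\lambda)$, with the following property. Let $\Pi\in\mathcal S(s)$, let $\Psi$ be a bounded measurable function of $n$ observations, let $f$ be bounded and Borel, and let $\varepsilon>0$. Then there is a structure in $\mathcal M(\mathcal Q)$ under which $\mathbb E\Psi$ and all the $\mathbb Ef(Y_d)$ are within $\varepsilon$ of their values under $\Pi$.*

**Corollary 3.1.** *Under Assumption 2.1, for this index, every $n$, and every confidence set,*
$$
\inf_{\mathcal S(s)}\mathbb P(\theta_f\in C_n)\ \ge\ \inf_{\mathcal M(\mathcal Q)}\mathbb P(\theta_f\in C_n).
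$$

Suppose that $C_n$ has level $1-\alpha$ in the multivariate model. By the corollary, it covers each point of the identified set of the scalar model with probability at least $1-\alpha$. Since the inequality holds for each $n$, asymptotic uniform validity transfers in the same way. Similarly, a level-$\alpha$ specification test of $\mathcal M(\mathcal Q)$ has power at most $\alpha$ against $\mathcal S(s)$.

In general the index is only known to be Borel. For the leading examples it is explicit.

**Proposition 3.1.** *Suppose that Assumption 2.1 holds, that $\mathcal U\subset\mathbb R^p$ and the support of $\mu_0$ has nonempty interior, and that $\lambda$ has a Lebesgue density. The conclusions of Theorem 3.1 and Corollary 3.1 hold*

1. *for every linear index $s(y)=e\cdot y$ with $e\ne0$, if all members of $\mathcal Q$ are cyclically monotone;*
2. *for $s(y)=y^1$, if all members of $\mathcal Q$ are triangular.*

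Triangular structures satisfy rank similarity for $y^1$. For them the inequality in Corollary 3.1 is therefore an equality, and the restrictions on $q^2,\dots,q^p$ contribute nothing to uniformly valid inference.

**Remark 3.1.** For fixed $(q_d)$, the expectations in Theorem 3.1 are continuous in total variation in the law of $(U,T)$. The theorem and its corollary therefore remain true if this law is confined to a dense set. In particular, requiring smooth latent densities does not help.

### 3.1 Outline of the proof of Theorem 3.1

The proof has three steps. First, fix $m$ small cells in the outcome space and draw a long list of latent values. By flexibility, any $m$ of these values can be sent to the $m$ cells, in some order, by a member of $\mathcal Q$. Ramsey's theorem gives a long sublist on which this order is always the same. On well-spaced points of the sublist, $\mathcal Q$ can then realize every increasing assignment of cells.

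Second, we let the cells shrink and their number grow. The orders converge to an exchangeable order, from which de Finetti's theorem yields the index. These two steps prove an interpolation theorem, stated separately in Appendix B.

Third, a sample of size $n$ from $\Pi$ is close to a sample from $N\gg n$ individuals whose ranking by $s$ is the same under all treatments. The interpolation theorem reproduces these individuals within $\mathcal M(\mathcal Q)$.

## 4 Inference under one-sided noncompliance

Throughout this section, $\mathcal D=\mathcal Z=\{0,1\}$ and there are two types: compliers, with $D=Z$, and never-takers, with $D=0$. This is the design in which Kono (2024) obtains global identification for a known reference distribution. Fix $\alpha\in(0,1)$.

**Definition 4.1.** The effect $\theta_f$ is *learnable* in a model if there are confidence sets $C_n$ such that

1. $\liminf_n\inf\mathbb P(\theta_f\in C_n)\ge1-\alpha$, where the infimum is over the model, and
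2. under each structure and for each $\varepsilon>0$, the probability that $C_n$ lies within distance $\varepsilon$ of $\theta_f$ tends to one.

No rate or uniformity is required in the second condition.

We call an index $s$ *rank invariant* for $\mathcal Q$ if, for all $q_0,q_1\in\mathcal Q$, the functions $s\circ q_0$ and $s\circ q_1$ order almost every pair of latent values in the same way.

### 4.1 A converse to the univariate identification theorem

**Theorem 4.1.** *Consider one-sided noncompliance under Assumption 2.1. Let $f$ be bounded and Borel with $f_\#\lambda$ atomless. Then $\theta_f$ is learnable in $\mathcal M(\mathcal Q)$ if and only if there exist*

1. *a rank-invariant index $s:\mathcal Y\to[0,1]$ with $s_\#\lambda$ equivalent to Lebesgue measure, and*
2. *a bounded, almost everywhere continuous function $\psi$ on $[0,1]$ with $f=\psi\circ s$ $\lambda$-almost everywhere.*

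*In that case, the confidence sets can be chosen to have level $1-\alpha$ for every $n$.*

For bounded $\mathcal Y$ and $f(y)=y$, the theorem says that the vector of average effects is learnable only in models of the space-filling type. All outcomes are then determined by one scalar rank. A natural requirement excludes such recodings.

**Corollary 4.1.** *Consider one-sided noncompliance under Assumption 2.1, with $\mathcal Y=\mathbb R^p$ and $\lambda$ equivalent to Lebesgue measure. Suppose that constant effects are allowed, that is, $q+b\in\mathcal Q$ for all $q\in\mathcal Q$ and $b\in\mathbb R^p$. Let $f(y)=g(y^j)$ with $g$ bounded and strictly increasing. Then $\theta_f$ is learnable if and only if $y^j$ is rank invariant for $\mathcal Q$. This holds for at most one $j$.*

### 4.2 The cyclically monotone model

Let $\mathcal U\subset\mathbb R^p$ be compact and convex with nonempty interior, let $\mathcal Y=[0,1]^p$, and let $\mu_0$ and $\lambda$ be uniform. Write $\theta^j=\mathbb E[Y_1^j-Y_0^j]$. With no restriction on potential outcomes, $\theta^j$ is only known to lie in the worst-case interval
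$$
\Theta^j=\mathbb E[Y^jD\mid Z=1]-\mathbb E[Y^j\mid Z=0]+\big[\,0,\ \mathbb P(D=0\mid Z=1)\,\big].
$$

**Theorem 4.2.** *In this setting, let $p\ge2$ and let $\mathcal Q$ be the cyclically monotone class.*

1. *If $C_n$ has level $1-\alpha$ for $\theta^j$ over $\mathcal M(\mathcal Q)$, then under every structure it covers each point of $\Theta^j$ with probability at least $1-\alpha$.*
2. *In the submodel where $U$ has a known law $\mu$, the vector $(\theta^1,\dots,\theta^p)$ is learnable, with level $1-\alpha$ for every $n$.*

The second part adds a standard stability argument to the identification argument of Kono (2024). Together, the two parts show that any uniformly valid improvement on $\Theta^j$ in this model relies on the reference distribution.

## 5 Concluding Remarks

Without a reference distribution, no flexible shape restriction supports uniformly valid inference beyond what rank similarity of one scalar index supports. The need to specify the latent distribution in the multivariate quantile model is therefore not a defect of cyclical monotonicity.

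The assumptions also show where alternatives must be sought. One can restrict the latent distribution, as Kono (2024) does. One can impose quantitative bounds on densities or structural functions. Or one can restrict $q_0$ and $q_1$ jointly, for example by imposing cyclical monotonicity directly on the map between two outcomes, as Torous, Gunsilius and Rigollet (2024) do in a difference-in-differences setting.

## Appendix A. Preliminaries

We use four classical results.

**Ramsey (1930).** For all positive integers $m,c,h$ there is $M$ such that every coloring of the $m$-element subsets of $\{1,\dots,M\}$ with $c$ colors admits a set of size $h$ whose $m$-element subsets all have the same color.

**Birkhoff.** Every doubly stochastic matrix is a convex combination of permutation matrices.

**De Finetti** (Kallenberg, 2005). An infinite exchangeable sequence in a Polish space is conditionally i.i.d. given a random probability measure, which is the limit of its empirical measures.

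**McCann (1995).** Two probability measures on $\mathbb R^p$, the first with a density, have exactly one coupling with cyclically monotone support. It is induced by the gradient of a convex function. Weak limits of couplings with cyclically monotone support also have cyclically monotone support.

For non-null sets, write $\mu_B=\mu_0(\cdot\mid B)$ and $\lambda_a=\lambda(\cdot\mid a)$. Partition $\mathcal Y$ by the dyadic cubes of side $2^{-k}$ in $[-k,k)^p$ and the complement of $[-k,k)^p$. Let $a_k(y)$ be the cell containing $y$.

**Lemma A.1.** *If $F:\mathcal Y^N\to\mathbb R^l$ is bounded and Borel, then for $\lambda^N$-almost every $x$,*
$$
\int|F-F(x)|\,d\big(\lambda_{a_k(x_1)}\otimes\dots\otimes\lambda_{a_k(x_N)}\big)\to0 .
$$

*Proof.* Apply the martingale convergence theorem to $|F-c|$ for each $c\in\mathbb Q^l$, and let $c$ approach $F(x)$. ∎

**Lemma A.2.** *Let $V$ be a bounded Euclidean function of one observation. Suppose that, within a model, weak convergence of the laws of $V$ implies convergence of the corresponding parameters $\theta$. Then $\theta$ is learnable, with level $1-\alpha$ for every $n$.*

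*Proof.* Let $\hat P_n$ be the empirical law of $V$ after rounding to a grid of mesh $1/n$. On a bounded set, the expected Wasserstein distance $W_1$ between $\hat P_n$ and the law of $V$ is at most some $\delta_n\to0$, uniformly over all laws. Let $C_n$ be the closure of the set of parameters of structures whose law of $V$ is within $\delta_n/\alpha$ of $\hat P_n$. This set is measurable because $\hat P_n$ takes finitely many values. Markov's inequality gives coverage, and the continuity assumption gives consistency. ∎

## Appendix B. Interpolation by flexible classes

### B.1 Setup and theorem

An array $y=(y_{d,i})$ of points of $\mathcal Y$, with $d\in\mathcal D$ and $1\le i\le N$, is *$s$-sorted* if $s(y_{d,1})<\dots<s(y_{d,N})$ for every $d$. For an assignment $\mathbf d=(d_1,\dots,d_N)\in\mathcal D^N$, write
$$
y_{\mathbf d}=(y_{d_1,1},\dots,y_{d_N,N}),\qquad q_{\mathbf d}(u)=(q_{d_1}(u_1),\dots,q_{d_N}(u_N)).
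$$

**Definition B.1.** The class $\mathcal Q$ *interpolates* an index $s$ if the following holds. Let $G$ be a Borel set of $s$-sorted arrays with positive measure under the product of copies of $\lambda$. Let $F:\mathcal Y^N\to\mathbb R^l$ be bounded and Borel, and let $\varepsilon>0$. Then there exist $y\in G$, functions $q_d\in\mathcal Q$, and non-null sets $B_1,\dots,B_N\subset\mathcal U$ such that
$$
\int|F(q_{\mathbf d}(u))-F(y_{\mathbf d})|\,\mu_{B_1}(du_1)\cdots\mu_{B_N}(du_N)<\varepsilon\quad\text{for all }\mathbf d. \tag{B.1}
$$

**Theorem B.1.** *Every class satisfying (A2) interpolates some index. The index does not depend on $\mathcal D$.*

### B.2 Proof of Theorem B.1

The first lemma orders finitely many cells. Its density bound is what allows $F$ to be merely measurable.

**Lemma B.1.** *For each $m$ there are $\tau_m>0$ and $C=C(m,|\mathcal D|)$ with the following property. Let $0<\tau\le\tau_m$, and let $a_1,\dots,a_m\subset\mathcal Y$ be disjoint and non-null. These sets have a linear order, not depending on $\mathcal D$, such that for every array $(b_{d,i})_{d\in\mathcal D,\,i\le N}$ of them with strictly increasing rows, there is a finitely valued random choice of $q_d\in\mathcal Q$ and non-null $B_1,\dots,B_N$ satisfying*
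$$
\mathbb E\int H(q_{\mathbf d}(u))\,\mu_{B_1}(du_1)\cdots\mu_{B_N}(du_N)\le C\Big(\int H\,d\bigotimes_{i}\lambda_{b_{d_i,i}}+\tau\Big) \tag{B.2}
$$
*for all $\mathbf d$ and all Borel $H:\mathcal Y^N\to[0,1]$.*

*Proof.* **Step 1: one trial.** Put $\Lambda=\sum_j\lambda_{a_j}$. For non-null sets $A_1,\dots,A_m\subset\mathcal U$, not necessarily distinct, (A2) gives $q\in\mathcal Q$ with $\|\sum_iq_\#\mu_{A_i}-\Lambda\|\le m\tau$. Fix one such $q$ for each tuple and call it the *trial map* of the tuple. It satisfies
$$
\int g\circ q\,d\mu_{A_i}\le\int g\,d\Lambda+m\tau\qquad\text{for all }i\text{ and all Borel }0\le g\le1. \tag{B.3}
$$

The matrix $P_{ij}=\mu_{A_i}(q^{-1}a_j)$ has row sums at most $1$ and column sums at least $1-m\tau$. Draw independent points from $\mu_{A_1},\dots,\mu_{A_m}$. The probability that $q$ sends exactly one of them into each $a_j$ is the permanent of $P$.

When $\tau=0$, a nonnegative matrix with these row and column sums is doubly stochastic, so its permanent is positive by Birkhoff's theorem. By compactness, there are $\tau_m,\beta>0$, depending only on $m$, such that the permanent is at least $\beta$ whenever $\tau\le\tau_m$.

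**Step 2: repeated trials.** Take $M$ from Ramsey's theorem with $c=m!$ and $h=m^2+m$. Choose $K$ with $\binom Mm(1-\beta)^K\le1/2$.

Define finite partitions of $\mathcal U$ recursively. Let $\mathcal B_0=\{\mathcal U\}$. Obtain $\mathcal B_{k+1}$ by refining $\mathcal B_k$ with all sets $q^{-1}a_j$, where $q$ runs over the trial maps of $m$-tuples of non-null atoms of $\mathcal B_k$.

Draw $u_1,\dots,u_M$ independently from $\mu_0$. Let $\mathcal F_k$ be the $\sigma$-field recording which atoms of $\mathcal B_k$ contain them. Given $\mathcal F_k$, the points are independent, and each has law $\mu_0$ conditioned on its atom.

For an $m$-element set $S\subset\{1,\dots,M\}$, let $q_{S,k}$ be the trial map of the $\mathcal B_k$-atoms of $(u_i)_{i\in S}$. Say that $S$ *succeeds in round $k$* if $q_{S,k}$ sends exactly one of these points into each $a_j$. This event lies in $\mathcal F_{k+1}$ and has probability at least $\beta$ given $\mathcal F_k$. Hence, with probability at least $1/2$, every $S$ succeeds in some round $k<K$.

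**Step 3: the order.** On this event, color $S=\{i_1<\dots<i_m\}$ with the permutation $\sigma$ such that, in its first successful round, $u_{i_r}$ is sent into $a_{\sigma(r)}$ for every $r$. There is a monochromatic set of size $m^2+m$. Therefore, for some fixed $\sigma$, the event $\Omega\in\mathcal F_K$ that all $S$ succeed and such a set has color $\sigma$ satisfies $\mathbb P(\Omega)\ge1/(2\,m!)$. Order the cells by $a_{\sigma(1)}<\dots<a_{\sigma(m)}$.

On $\Omega$, let $w_1<\dots<w_{m^2+m}$ be the first monochromatic set of color $\sigma$ in a fixed enumeration. Put $v_i=w_{im}$ for $i\le N$, noting that $N\le m$. At least $m-1$ of the $w$'s lie before $v_1$, between any two consecutive $v_i$, and after $v_N$.

For each $d$, we can therefore complete $\{v_1,\dots,v_N\}$ to an $m$-element set $S_d$ of $w$'s in which the position of $v_i$ equals the position of $b_{d,i}$ among the cells. Let $k_d$ be the first successful round of $S_d$, and set $q_d=q_{S_d,k_d}$. Then $q_d(u_{v_i})\in b_{d,i}$ for all $d$ and $i$. Let $B_i$ be the $\mathcal B_K$-atom of $u_{v_i}$. These choices are $\mathcal F_K$-measurable. The random choice in the lemma is their law given $\Omega$.

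**Step 4: the bound.** Let $H'$ equal $H$ on $\prod_ib_{d_i,i}$ and zero elsewhere. Conditioning on $\mathcal F_K$ shows that the left side of (B.2) equals
$$
\mathbb E\big[H'(q_{d_1}(u_{v_1}),\dots,q_{d_N}(u_{v_N}))\mid\Omega\big]\le2\,m!\sum\mathbb E H'(X_1,\dots,X_N).
$$
The sum runs over all deterministic choices of distinct $v_1,\dots,v_N$ and of $(S_d,k_d)_{d}$ with every $v_i$ in every $S_d$. For each choice, $X_i=q_{S_{d_i},k_{d_i}}(u_{v_i})$. The number of terms is bounded in terms of $m$ and $|\mathcal D|$.

Fix a term, and relabel so that $k_{d_1}\le\dots\le k_{d_N}$. Condition on $\mathcal F_{k_{d_i}}$ and on $(u_{v_j})_{j<i}$. This determines $X_1,\dots,X_{i-1}$ and the trial map defining $X_i$, while $u_{v_i}$ still has law $\mu_0$ conditioned on its atom. So (B.3) applies to the conditional law of $X_i$. Integrating out $X_N,\dots,X_1$ in turn, and using $\Lambda(\mathcal Y)=m$, gives
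$$
\mathbb EH'(X)\le\int H'\,d\Lambda^{\otimes N}+(m+m^2+\dots+m^N)\tau .
$$
Since the cells are disjoint, the integral on the right is the one in (B.2). ∎

*Proof of Theorem B.1.* **Step 1: a limiting order.** Let $\xi_1,\dots,\xi_m$ be i.i.d. with law $\lambda$. If the cells $a_k(\xi_i)$ are distinct, order them by Lemma B.1 with $\tau=\min\{\tau_m,1/k\}$, using one fixed order for each unordered family of cells. Otherwise order the points lexicographically. This gives a random order $\prec_{m,k}$ on $\{1,\dots,m\}$ that is jointly exchangeable with the points.

For $L\le m$ and an order $o$ on $\{1,\dots,L\}$, consider the conditional probability, given $\xi_1,\dots,\xi_L$, that $\prec_{m,k}$ restricts to $o$. These functions lie in the unit ball of $L^\infty(\lambda^L)$. For each $m$, take their weak-star limits along a subsequence of $k$. Then take weak-star limits along a diagonal subsequence of $m$.

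Consistency in $L$ and exchangeability pass to the limit. Kolmogorov's extension theorem gives an i.i.d. sequence $(\xi_i)_{i\ge1}$ with law $\lambda$ and a jointly exchangeable linear order $\prec$ on $\mathbb N$.

The order $\prec$ is uniform on each finite set, so it has the law of the order induced by i.i.d. uniform variables. Consequently the limits
$$
r_i=\lim_{L\to\infty}L^{-1}\#\{j\le L:j\prec i\}
$$
exist, are i.i.d. uniform, and induce $\prec$. By de Finetti's theorem, the pairs $(r_i,\xi_i)$ are i.i.d. given a random measure $\rho$. Almost surely, $\rho$ is a coupling of Lebesgue measure on $[0,1]$ and $\lambda$. Fix a coupling $\rho^*$ in the support of the law of $\rho$, for the weak topology. Let $\kappa_y$ be the conditional law of $r$ given $\xi=y$ under $\rho^*$.

**Step 2: the index.** We construct an index with $s(y)\in\operatorname{supp}\kappa_y$. Let $Q_y$ be the quantile function of $\kappa_y$, and let $\iota:\mathcal Y\to[0,1]$ be a Borel injection. For $\omega\in(0,1)^2$, put
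$$
s_\omega(y)=Q_y\big((\omega_1+\omega_2\iota(y))/2\big)\in\operatorname{supp}\kappa_y .
$$
For almost every $(y,y')$, the measure $\kappa_y\otimes\kappa_{y'}$ gives no mass to the diagonal, because its average is Lebesgue measure on the square. If $y\ne y'$ and $\omega$ is uniform, the arguments of $Q_y$ and $Q_{y'}$ have a joint density. Thus $s_\omega(y)\ne s_\omega(y')$ for almost every $(y,y',\omega)$. By Fubini's theorem, $s=s_\omega$ is an index for some $\omega$.

**Step 3: sorted arrays occur.** Let $G,F,\varepsilon$ be as in Definition B.1. Put $L=N|\mathcal D|$, and arrange $\xi=(\xi_1,\dots,\xi_L)$ as an array. Let $O\subset[0,1]^L$ be the relatively open set of arrays with strictly increasing rows, and define
$$
J(\rho)=\int\mathbf 1_O(r)\mathbf 1_G(\xi)\,d\rho^{\otimes L}.
$$
For $y\in G$, the array $(s(y_{d,i}))$ lies in $O$ and in the support of $\bigotimes_{d,i}\kappa_{y_{d,i}}$. Hence $J(\rho^*)>0$.

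The functional $J$ is weakly continuous on the set of couplings. Indeed, each indicator can be approximated by a continuous $[0,1]$-valued function in $L^1$ of its fixed marginal, and the resulting error is uniform in $\rho$. It follows that $\mathbb EJ(\rho)>0$.

By Step 1, there are then $m\ge L$ and $\delta>0$ such that, for infinitely many $k$,
$$
\mathbb P\big(\xi\in G\text{ and every row is }\prec_{m,k}\text{-increasing}\big)\ge\delta. \tag{B.4}
$$

**Step 4: conclusion.** Keep this $m$, and hence $C$, fixed. Rescale so that $|F|\le1/2$, and let $\eta>0$. As $k\to\infty$, with probability tending to one, the $m$ cells are distinct and, by Lemma A.1,
$$
\int|F-F(\xi_{\mathbf d})|\,d\bigotimes_i\lambda_{a_k(\xi_{d_i,i})}<\eta\quad\text{for all }\mathbf d .
$$
Choose $k>1/\eta$ and a realization for which this holds together with the event in (B.4). Call the realized array $y$.

Apply Lemma B.1 with $b_{d,i}=a_k(y_{d,i})$ and $H=|F-F(y_{\mathbf d})|$. The sum over $\mathbf d$ of the left sides of (B.1) has expectation at most $2|\mathcal D|^NC\eta$. For small $\eta$, some realization of $(q_d)$ and $(B_i)$ satisfies (B.1). ∎

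## Appendix C. Proofs

### C.1 Proof of Theorem 3.1

We show that the conclusion holds for every index $s$ that $\mathcal Q$ interpolates. Such an index exists by Theorem B.1. We may assume $|\Psi|\le1$.

Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_N$ of equal length. Draw $N$ individuals independently, as follows. Individual $i$ has type $T_i$ drawn from $\Pi(T\in\cdot\mid R_d\in I_i)$, which does not depend on $d$. Given $T_i=t$, draw
$$
y_{d,i}\sim\Pi(Y_d\in\cdot\mid R_d\in I_i,\ T=t)
$$
independently across $d$. The array is $s$-sorted almost surely. Given the types, its law is absolutely continuous with respect to the product of copies of $\lambda$.

For each $d$, the average over $i$ of the laws of $(y_{d,i},T_i)$ is the law of $(Y_d,T)$ under $\Pi$. Hence $N^{-1}\sum_if(y_{d,i})$ has mean $\mathbb E_\Pi f(Y_d)$ and variance $O(1/N)$. Also, if $P_i$ is the law of an observation on individual $i$, then $N^{-1}\sum_iP_i$ is the law of an observation under $\Pi$.

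Let $A$ be the conditional expectation of $\Psi$, given the individuals, when $n$ of them are sampled without replacement and assigned instruments and treatments. Sampling with replacement produces a repetition with probability at most $n^2/(2N)$. Therefore $|\mathbb EA-\mathbb E_\Pi\Psi|\le n^2/N$. Changing one individual changes $A$ by at most $2n/N$, so the Efron–Stein inequality gives $\operatorname{Var}A\le2n^2/N$.

Take $N$ so large that $n^2/N<\varepsilon$ and that, with positive probability, $A$ and all the averages $N^{-1}\sum_if(y_{d,i})$ are within $\varepsilon$ of their targets. Then there are types $t_1,\dots,t_N$ for which the set $G$ of $s$-sorted arrays with these properties has positive product measure.

Let $F$ collect the functions $x\mapsto f(x_i)$ and
$$
x\mapsto\Psi\big((x_{i_1},d_1,z_1),\dots,(x_{i_n},d_n,z_n)\big),
$$
over all distinct $i_1,\dots,i_n$ and all treatments and instrument values. Take $y\in G$, $(q_d)$ and $(B_i)$ from Definition B.1, and let
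$$
(U,T)\sim\frac1N\sum_{i=1}^N\mu_{B_i}\otimes\delta_{t_i}.
$$
By (B.1), $\mathbb Ef(q_d(U))$ is within $2\varepsilon$ of its target. Conditional on the $n$ observations coming from distinct components, the expectation of $\Psi$ is within $\varepsilon$ of the value of $A$ at $(y,t)$. So $\mathbb E\Psi$ is within $3\varepsilon$ of its target.

Finally, mix the law of $(U,T)$ with a sufficiently small multiple of the product of $\mu_0$ and the uniform law on $\mathcal T$. This gives a structure in $\mathcal M(\mathcal Q)$ with errors below $4\varepsilon$. ∎

### C.2 Proof of Corollary 3.1

Let $c$ be the infimum on the right, and let $\Pi\in\mathcal S(s)$ have effect $\theta$. For $\eta>0$, let $\Psi$ indicate that $C_n$ meets the open ball of radius $\eta$ around $\theta$. Every structure whose effect lies in this ball has $\mathbb E\Psi\ge c$. By Theorem 3.1, $\mathbb E_\Pi\Psi\ge c$. Let $\eta\downarrow0$ and use that $C_n$ is closed. ∎

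### C.3 Proof of Proposition 3.1

By Section C.1, it suffices to verify Definition B.1. In part 2, let $e$ be the first unit vector.

Choose $y\in G$ such that the convergence in Lemma A.1 holds at every $y_{\mathbf d}$. Take $k$ so large that the integrals in that lemma are below $\varepsilon/2$, and that the cells $b_{d,i}=a_k(y_{d,i})$ are bounded and, within each row, separated by positive gaps in the direction $e$.

Let $B_i$ be a ball around $u^*+i\delta e$, where $u^*$ is interior to the support of $\mu_0$ and $\delta>0$ is small. If the balls are small enough, then
$$
(u'-u)\cdot(x'-x)>0\quad\text{for }u\in B_i,\ u'\in B_{i'},\ x\in b_{d,j},\ x'\in b_{d,j'},\ i<i',\ j<j'.
$$
Fix $d$. For $q\in\mathcal Q$, put $P_{ij}=\mu_{B_i}(q^{-1}b_{d,j})$. Then $P_{ij'}P_{i'j}=0$ whenever $i<i'$ and $j<j'$. In part 1, this follows from the display and the inequality $(u'-u)\cdot(q(u')-q(u))\ge0$. In part 2, it follows because $q^1$ is an increasing function of $u^1$.

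By (A2), choose a sequence of maps $q$ with $\|\sum_iq_\#\mu_{B_i}-\sum_j\lambda_{b_{d,j}}\|\to0$. Every limit of the matrices $P$ is doubly stochastic and has the same vanishing products. By Birkhoff's theorem, it is the identity. Therefore $q_\#\mu_{B_i}\to\lambda_{b_{d,i}}$ in total variation for each $i$. Taking $q_d$ far enough along this sequence gives (B.1). ∎

### C.4 Proof of Theorem 4.1

Let $s:\mathcal Y\to[0,1]$ be an index with $s_\#\lambda$ equivalent to Lebesgue measure. For a given structure, let $G_d$ be the distribution function of $s(Y_d)$ among compliers, and put
$$
h=G_1^{-1}\circ G_0 .
$$
By (A1), $h$ is an increasing homeomorphism of $[0,1]$, and both $h$ and $h^{-1}$ preserve null sets.

**Lemma C.1.** *By changing only the law of $Y_1$ among never-takers, one obtains an element of $\mathcal S(s)$ under which $(s(Y_1),T)$ has the law of $(h(s(Y_0)),T)$. The law of the observables is unchanged.*

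*Proof.* Let $w$ be the density of the law of $s(Y_0)$ among never-takers relative to its law among compliers. Give $Y_1$ among never-takers the density $w\circ h^{-1}\circ s$ relative to its law among compliers. The stated equality of laws then holds for both types. It implies rank similarity because $h$ is strictly increasing. Never-takers do not reveal $Y_1$. ∎

**Sufficiency.** Rank invariance gives $G_1(s(Y_1))=G_0(s(Y_0))$ almost surely. Hence
$$
\theta_f=\int(\psi\circ h-\psi)\,dF_0,
$$
where $F_0$ is the law of $s(Y)$ given $Z=0$. Moreover, $G_1$ is the distribution function of $s(Y)$ given $D=Z=1$, and
$$
G_0(r)=\frac{F_0(r)-\mathbb P(s(Y)\le r,\ D=0\mid Z=1)}{\mathbb P(D=1\mid Z=1)} .
$$
Suppose that the laws of $V=(s(Y),D,Z)$ converge weakly within the model. Then $F_0$, $G_0$ and $G_1$ converge uniformly to continuous, strictly increasing limits, so $h$ converges uniformly. Thus $F_0$ and $h_\#F_0$ converge weakly to absolutely continuous limits. Since $\psi$ is bounded and almost everywhere continuous, $\theta_f$ converges. Lemma A.2 applies.

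**Necessity.** Take $s$ from Theorem 3.1. Fix $q\in\mathcal Q$ and put $\nu=q_\#\mu_0$. Composing $s$ with its distribution function, we may assume that $s$ is uniform under $\nu$.

We first record a consequence of learnability.

($*$) *Let a structure have data law $P$ and effect $\theta$. If $\Pi_k\in\mathcal S(s)$ have data laws $P_k$ with $P_k^n(A)\to P^n(A)$ for all $n$ and all measurable $A$, then their effects converge to $\theta$.*

Otherwise, along a subsequence, the effects stay farther than some $\varepsilon>0$ from $\theta$. Let $A_n$ be the event that $C_n$ contains a point farther than $\varepsilon$ from $\theta$. By Corollary 3.1, $P_k^n(A_n)$ is at least the minimal coverage of $C_n$ over $\mathcal M(\mathcal Q)$. Letting $k\to\infty$ and then $n\to\infty$ gives $\liminf_nP^n(A_n)\ge1-\alpha$. This contradicts consistency.

**Step 1: $f$ is an almost everywhere continuous function of $s$.** We argue for each component, so assume that $f$ is scalar. Consider the structure with $q_0=q_1=q$, $U\sim\mu_0$, and $T$ an independent fair coin. Its effect is zero. Let $P$ be its data law.

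For $N=2^k$, let $E_i=\{y:(i-1)/N\le s(y)<i/N\}$. Let $\overline f_i$ and $\underline f_i$ be the essential supremum and infimum of $f$ on $E_i$.

Define $\Pi_k$ as follows. Draw $Y_0\sim\nu$. The individual is a never-taker exactly when $Y_0\in E_i$ for some $i$ of a chosen parity. Compliers have $Y_1=Y_0$. A never-taker with $Y_0\in E_i$ draws $Y_1$ from $\nu$ conditioned on $E_i\cap\{f>\overline f_i-1/N\}$. Given $Y_0\in E_i$, both ranks are uniform on the $i$th interval, so $\Pi_k\in\mathcal S(s)$.

The data law has density
$$
\frac{dP_k}{dP}(y,d,z)=1\pm z(2d-1)\chi_k(s(y)),
$$
where $\chi_k$ is the $k$th Rademacher function. The functions $\chi_k\circ s$ are orthonormal in $L^2(\nu)$, so they converge weakly to zero. Hence $P_k^n\to P^n$ on measurable rectangles. Since the densities are bounded by $2^n$, the convergence extends to all measurable sets.

For one of the two parities, the effect under $\Pi_k$ is at least
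$$
\frac12\Big(\frac1N\sum_i\overline f_i-\int f\,d\nu\Big)-\frac1N .
$$
By ($*$), $N^{-1}\sum_i\overline f_i\to\int f\,d\nu$. The symmetric argument gives the same limit for $N^{-1}\sum_i\underline f_i$.

Consider the dyadic step functions with values $\overline f_i$ and $\underline f_i$. The former decrease in $k$, the latter increase, and their limits agree almost everywhere. Let $\psi$ be the limit of the former. It is continuous at every non-dyadic point where the limits agree, and $f=\psi\circ s$ almost everywhere.

**Step 2: the effect is given by the scalar formula.** Take any structure. By Lemma C.1 and ($*$), applied to a constant sequence,
$$
\mathbb E\big[f(q_1(U))-\psi(h(s(q_0(U))))\ \big|\ \text{never-taker}\big]=0 .
$$
The map $h$ depends only on $q_0$, $q_1$ and the law $\gamma$ of $U$ among compliers. The law of $U$ among never-takers can be any probability measure equivalent to $\mu_0$. Hence
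$$
f\circ q_1=\psi\circ h\circ s\circ q_0\qquad\mu_0\text{-almost everywhere}. \tag{C.1}
$$

**Step 3: $s$ is rank invariant.** Fix $q_0,q_1$. Let $h_t$ correspond to the complier law $(1-t)\gamma+t\gamma'$, and put $g_t=h_t\circ h_0^{-1}$ for $t\in[0,1]$. For each $r$, the path $t\mapsto g_t(r)$ is continuous and starts at $r$. By (C.1) and (A1), $\psi\circ g_t=\psi$ almost everywhere.

Let $\Gamma$ be the support of the law of $(r,\psi(r))$ for uniform $r$. The homeomorphism $(r,x)\mapsto(g_t(r),x)$ carries this law to an equivalent one, so it preserves $\Gamma$.

If $\psi$ is continuous at $r$, the section of $\Gamma$ over $r$ is $\{\psi(r)\}$. So is the section over each $g_t(r)$. If the path were not constant, $\psi$ would be almost everywhere constant on an interval, and $f_\#\lambda$ would have an atom. Thus $g_t$ fixes a dense set and is the identity.

Consequently $h$ does not depend on $\gamma$. The functions $s\circ q_1$ and $h\circ s\circ q_0$ then have the same mean under every $\gamma$ equivalent to $\mu_0$. They agree almost everywhere, which proves rank invariance. ∎

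### C.5 Proof of Corollary 4.1

If $y^j$ is rank invariant, apply Theorem 4.1 with $s(y)=\frac12+\frac1\pi\arctan y^j$. The corresponding $\psi$ is monotone, hence almost everywhere continuous.

Conversely, take $s$ and $\psi$ from Theorem 4.1. Rank invariance for $q$ and $q+b$ shows that, for each $b$, the functions $s$ and $s(\cdot+b)$ order almost every pair in the same way. Let $\tilde s$ be the convolution of $s$ with a Gaussian density. By Fubini's theorem, $\tilde s$ also orders almost every pair as $s$ does. Since $\tilde s$ is continuous,
$$
(\tilde s(x)-\tilde s(y))(\tilde s(x+b)-\tilde s(y+b))\ge0\qquad\text{for all }x,y,b .
$$
Letting $y$ approach $x$ along a direction $v$ gives $(v\cdot\nabla\tilde s(x))(v\cdot\nabla\tilde s(x'))\ge0$ for all $v,x,x'$. So all nonzero gradients are positive multiples of one vector $e$.

Thus $\tilde s$ is an increasing function of $e\cdot y$, strictly so because ties are null. It follows that $e\cdot y$ is rank invariant and that $s$ is almost everywhere a function of $e\cdot y$. Since $g(y^j)=\psi(s(y))$, the vector $e$ is parallel to the $j$th axis. Hence $y^j$ is rank invariant.

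If two coordinates were rank invariant, their Kendall correlation under $q_\#\mu_0$ would be the same for all $q\in\mathcal Q$. This correlation is continuous in total variation, so (A2) would fail. ∎

### C.6 Proof of Theorem 4.2

**Part 1.** Choose $k\ne j$ and put $s(y)=y^k$. By Proposition 3.1, $C_n$ has level $1-\alpha$ over $\mathcal S(s)$.

Given a structure, take the element of $\mathcal S(s)$ provided by Lemma C.1. Among never-takers, replace $Y_1^j$ with an independent variable that has a density on $[0,1]$ and any prescribed mean in $(0,1)$. The result is still in $\mathcal S(s)$ and has the same data law. Its effect can be any interior point of $\Theta^j$, so each such point is covered with probability at least $1-\alpha$. The endpoints follow because $C_n$ is closed.

**Part 2.** We verify the condition of Lemma A.2 with $V=(Y,D,Z)$. Suppose that the data laws of a sequence of structures with $U\sim\mu$ converge weakly to that of a structure with $U\sim\mu$ and functions $(q_0,q_1)$. By compactness, the laws of $(U,Y_0,Y_1,T)$ have a weak limit along a subsequence.

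By McCann's theorem, $Y_d=\tilde q_d(U)$ under the limit, for cyclically monotone maps $\tilde q_d$. The data determine the law of $(Y_0,T)$ and the law of $Y_1$ among compliers. Uniqueness in McCann's theorem gives $\tilde q_0=q_0$ almost everywhere.

Since $Y_0$ has a density, the same theorem shows that $U$ is a function of $Y_0$. So the law of $(U,T)$ under the limit is that of the given structure. In particular, $\tilde q_1$ and $q_1$ carry the same complier law $\gamma$ to the same outcome law, and they agree $\gamma$-almost everywhere. As $\gamma$ is equivalent to $\mu$, they agree $\mu$-almost everywhere.

Every subsequential limit therefore has the same average effects as the given structure, and the effects converge. ∎
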